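\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\rcx}{r_{\scriptscriptstyle cx}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1\,:}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Local minima of the barycentre proxy\\ on compact symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local minima of the barycentre proxy}
\institute{}
\maketitle

\begin{abstract}
Said and Manton proposed to minimise a function $U$, on a compact symmetric space $M$, by minimising instead the variance function $\cE(x)=\frac12\int d^2(x,z)P(dz)$ of its Gibbs distribution $P$. The present work asks how far from the minimum of $U$ a \emph{local} minimum of this proxy can be. Let $L(M)$ be the least constant such that $d(x,x^*)\le L(M)\int d(x^*,z)P(dz)$, for every probability distribution $P$, every point $x^*$, and every local minimum $x$ of $\cE$. It is proved that $L(M)$ is finite exactly when $M$ is simply-connected. If $M$ is also irreducible then, up to absolute constants, $L(M)$ is the number of longest restricted roots divided by the rank. Thus, $L(M)$ is bounded over all Hermitian symmetric spaces, and is less than $4.5$ for every complex Grassmann manifold, but it grows linearly with the rank for special unitary groups, spin groups and oriented Grassmann manifolds. This yields a version of Karcher's theorem which excludes spurious local minima from the whole manifold, with a radius of optimal order. In high rank, there are functions $U$ with only one local minimum, and with highly concentrated Gibbs distributions, whose proxy has a second, distant one.
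\keywords{Riemannian barycentre $\cdot$ local minimum $\cdot$ symmetric space $\cdot$ root system.}
\end{abstract}

A barycentre of a probability distribution $P$, on a Riemannian manifold $M$, is a global minimum of its variance function $\cE$. Said and Manton~\cite{sm1,sm2} turned this notion into a tool for optimisation. They took $M$ to be a simply-connected compact symmetric space, and $P$ to be the Gibbs distribution $P_T\propto\exp(-U/T)$ of a function $U$ with unique global minimum $x^*$. At low temperature, they showed that $\cE$ is strongly convex on a ball around $x^*$, and that this ball contains its only global minimum. One may therefore minimise $\cE$ as a proxy for $U$.

For a descent method, the exchange is only useful if $\cE$ does not have distant local minima of its own. Does concentration of $P$ near $x^*$ force \emph{every local minimum} of $\cE$ to lie near $x^*$, and how much concentration is needed? Proposition~\ref{prop:main}, in Section~\ref{sec:conc}, answers this for all compact symmetric spaces, up to absolute constants. The answer depends on the fundamental group and on the restricted root system. It does not depend on the root multiplicities, and so the dimension plays no role of its own.

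The classical theorems of Karcher, Kendall and Afsari~\cite{karcher,kendall,afsari} assume $P$ is supported in a small ball. They concern the global minimum, and the stationary points \emph{inside that ball}. The recent Polyak--{\L}ojasiewicz and stability inequalities of Boukhateb, Brunel and Stromme~\cite{bbs} are likewise confined to a ball. Outside it, as Groisser~\cite{groisser} pointed out, further local minima can occur. Those on the circle were described by Hotz and Huckemann~\cite{hh}.

Section~\ref{sec:unique} obtains uniqueness of the local minimum on the whole of $M$. Section~\ref{sec:opt} returns to Gibbs distributions. The remaining sections contain the proofs.

\section{Concentration of local minima}\label{sec:conc}
Let $M$ be a compact connected Riemannian manifold of dimension $n\ge1$. For a probability distribution $P$ on $M$, and points $x,x^*\in M$, write
\[
\cE(x)=\frac12\int_M d^2(x,z)\,P(dz)\quad;\quad W(P,\delta_{x^*})=\int_M d(x^*,z)\,P(dz).
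\]
The second quantity is the Kantorovich distance from $P$ to the Dirac distribution at $x^*$. Define $L(M)\in[1,\infty]$ to be the least constant such that
\begin{equation}\label{eq:L}
x\mbox{ is a local minimum of }\cE\quad\Longrightarrow\quad d(x,x^*)\le L(M)\,W(P,\delta_{x^*})
\end{equation}
for all $P$ and $x^*$. Local minima need not be strict, and nothing is assumed about the support or regularity of $P$. The choice $P=\delta_x$ shows that $L(M)\ge 1$.

On a Hadamard manifold, (\ref{eq:L}) holds with constant $1$, by Sturm's contraction inequality~\cite{sturm}. In the compact setting, Proposition~1 of~\cite{sm1} gives $d^2(x,x^*)\le4\,(\mathrm{diam}\,M)\,W(P,\delta_{x^*})$ for \emph{global} minima. Its proof compares values of $\cE$ at distant points, and does not apply to local minima.

If $M$ is an irreducible simply-connected compact symmetric space of rank $\ell$, let $\Lambda$ be the set of its restricted roots of maximal length, and put
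\[
h(M)=|\Lambda|/\ell .
\]
For a product of such spaces, let $h(M)$ be the maximum over the factors. The values of $h$ are as follows~\cite{helgason}.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
root system & $h$ & examples\\
\hline
$C_\ell$, $BC_\ell$ & $2$ & Hermitian spaces, rank one spaces,\\
&& $Sp(\ell)$, quaternionic Grassmannians\\
$A_\ell$ & $\ell+1$ & $SU(\ell+1)$, $SU(\ell+1)/SO(\ell+1)$\\
$B_\ell$, $D_\ell$ & $2\ell-2$ & spin groups, oriented Grassmannians\\
$G_2,F_4,E_6,E_7,E_8$ & $3,6,12,18,30$ & exceptional Lie groups\\
\hline
\end{tabular}
\end{center}

\begin{proposition}\label{prop:main}
\textbf{(i)} If $M$ is any compact Riemannian manifold which is not simply-connected, then $L(M)=\infty$.\\[0.1cm]
\textbf{(ii)} There is an absolute constant $C$ such that, for every simply-connected compact symmetric space $M$,
\begin{equation}\label{eq:main}
h(M)/30\;\le\;L(M)\;\le\;C\,h(M).
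\end{equation}
\textbf{(iii)} If $M=\mathrm{Gr}(k,\mathbb{C}^N)$, then $L(M)<4.5$, for all $0<k<N$.
\end{proposition}

The main result is the upper bound in (\ref{eq:main}). The proof gives $C=10^{10}$. No attempt is made to optimise this constant, and the exact value of $L(M)$ is not determined here.

The mechanism is the following. If $x$ is a stationary point far from $x^*$, the vectors $\Exp_x^{-1}(z)$ must average to zero, although the points $z$ are close together. This requires mass near the cut locus of $x$. When $M$ is simply-connected and symmetric, cut points are conjugate points, so such mass makes a large negative contribution to the Hessian, in a direction attached to a longest root. The point $x$ can remain a local minimum only if these contributions are shared among many directions. The number $h(M)$ measures how many are available.

\section{Uniqueness in the large}\label{sec:unique}
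Let $M$ be a simply-connected compact symmetric space, with maximum sectional curvature $\kappa^2$ and convexity radius $\rcx=\pi/(2\kappa)$. All balls are open.

\begin{corollary}\label{cor}
With $L=L(M)\le C\,h(M)$, the following hold for any $P$.\\[0.1cm]
\textbf{(i)} Every local minimum $x$ of $\cE$ satisfies $\cE(x)\le(1+L)^2\min\cE$.\\[0.1cm]
\textbf{(ii)} If $\cE$ is strictly convex on $B(x^*,\delta)$, where $\delta<\rcx$, and $W(P,\delta_{x^*})<\delta/L$, then $\cE$ has exactly one local minimum in $M$.\\[0.1cm]
\textbf{(iii)} If $P$ is supported in a ball of radius $\rcx/(1+L)$, then $\cE$ has exactly one local minimum in $M$.
\end{corollary}

In types $C$ and $BC$, the factor in \textit{(i)} is bounded by an absolute constant, and the radius in \textit{(iii)} is at least a fixed fraction of $\rcx$. The number $h$ is unbounded only in types $A$, $B$ and $D$. There, the next proposition shows that both the factor $O(h^2)$ and the radius of order $\rcx/h$ are optimal.

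\begin{proposition}\label{prop:sharp}
Let $M$ be irreducible, of type $A_\ell$, $B_\ell$ or $D_\ell$, with $\ell\ge3$. There exist $x,x^*\in M$ and a distribution $P$ supported in $B(x^*,6\rcx/\ell)$, such that $x$ is a strict local minimum of $\cE$, and
\[
d(x,x^*)=(\ell/2)\,W(P,\delta_{x^*})\ge2\rcx\quad;\quad \cE(x)=(\ell/2-1)^2\,\cE(x^*).
\]
\end{proposition}

By contrast, uniqueness of the \emph{global} minimum holds for supports of any radius less than $\rcx$, whatever the rank~\cite{afsari}.

\section{Consequences for black-box optimisation}\label{sec:opt}
Let $\cE_T$ be the variance function of $P_T\propto\exp(-U/T)\,\mathrm{vol}$, where $U$ is $C^2$. For $\delta<\frac12\rcx$, the temperature $T_\delta$ of~\cite{sm1} is designed to ensure two conditions,
\begin{equation}\label{eq:two}
\cE_T\mbox{ is strongly convex on }B(x^*,\delta)\quad;\quad W(P_T,\delta_{x^*})<\frac{\delta^2}{4\,\mathrm{diam}\,M}.
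\end{equation}
These imply that the barycentre is unique. Whether they exclude other local minima depends on $M$.

\step{Example} let $M=\mathrm{Gr}(k,\mathbb C^N)$, the setting of the principal subspace problem in~\cite{sm1}. Since $\mathrm{diam}\,M\ge2\rcx$, the second condition in (\ref{eq:two}) gives $W(P_T,\delta_{x^*})<\delta/16$. By Proposition~\ref{prop:main}\textit{(iii)} and Corollary~\ref{cor}\textit{(ii)}, the proxy has exactly one local minimum, however many $U$ may have. No further cooling is needed.

\medskip
On other spaces, passing to the proxy can create a local minimum.

\begin{proposition}\label{prop:gibbs}
Let $M$ be irreducible, of type $A_\ell$, $B_\ell$ or $D_\ell$. Let $T>0$, and assume $15\rcx/\ell\le\delta<\frac12\rcx$. There is a smooth function $U$ on $M$ such that\\[0.1cm]
\textbf{(i)} $U$ has exactly one local minimum $x^*$, which is non-degenerate,\\[0.1cm]
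\textbf{(ii)} $W(P_T,\delta_{x^*})<15\rcx/\ell$, the function $\cE_T$ is strongly convex on $B(x^*,\delta)$, and $x^*$ is its unique global minimum,\\[0.1cm]
\textbf{(iii)} $\cE_T$ has a strict local minimum at distance at least $2\rcx$ from $x^*$.\\[0.1cm]
In types $B$ and $D$, $U$ can be chosen invariant by geodesic symmetry about $x^*$.
\end{proposition}

One has $\mathrm{diam}\,M\le2\rcx\sqrt\ell$, by (\ref{eq:frame}) and (\ref{eq:Q}) below. So, for fixed $\delta/\rcx$ and large $\ell$, this example satisfies both conditions in (\ref{eq:two}). It is not claimed to satisfy the more restrictive condition $T\le T_\delta$.

\section{Proofs}\label{sec:proofs}
This section fixes notation and proves four lemmas. Here, $M=G/K$ is an irreducible simply-connected compact symmetric space, $G$ is the identity component of its isometry group, and $K$ is the isotropy group of a point $x$. The group $K$ is connected. The metric is scaled so that $\kappa=1$.

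\subsection{Notation and standard facts}
The facts recalled here are in~\cite{helgason} (Chapters V, VII and X) and~\cite{crittenden}. Write $\mathfrak g=\fk+\fp$, identify $\fp$ with $T_xM$, and extend the metric to a multiple of the Killing form of $\mathfrak g$. The mapping $\Exp(V)=\exp(V)\cdot x$ is $1$-Lipschitz from $\fp$ to $M$, as the singular values of its derivative are all of the form $|\sin t/t|$.

Let $\fa\subset\fp$ be a maximal Abelian subspace. Every Abelian subspace of $\fp$ is conjugate under $K$ to a subspace of $\fa$. The restricted roots $\mu\in\Delta$ are regarded as vectors in $\fa$. The space $\fp$ is the orthogonal sum of $\fp_0=\fa$ and of the root spaces $\fp_\mu=\fp_{-\mu}$. To each unit vector $X\in\fp_\mu$, $\mu\in\Delta$, corresponds a unit vector $Y\in\fk$ with
\begin{equation}\label{eq:sl2}
[u,X]=\ip\mu u\,Y\quad;\quad[u,Y]=-\ip\mu u\,X\quad;\quad[X,Y]=\mu
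\end{equation}
for $u\in\fa$. Since $\ip{[V,X]}{Y}=\ip V\mu$, this implies
\begin{equation}\label{eq:rootbound}
|\ip\mu V|\le\|[V,X]\|\quad\mbox{for all }V\in\fp .
\end{equation}
The roots $\lambda\in\Lambda$ have length $\kappa=1$, and $2\ip\mu\lambda\in\mathbb Z$ for all $\mu\in\Delta$. If $\lambda,\lambda'\in\Lambda$ are orthogonal, then $\lambda\pm\lambda'$ are too long to be roots, so $[\fp_\lambda,\fp_{\lambda'}]=0$. The Weyl group preserves $\Lambda$ and acts irreducibly on $\fa$. Therefore,
\begin{equation}\label{eq:frame}
\sum_{\lambda\in\Lambda}\ip\lambda u^2=h\,\|u\|^2\quad\mbox{for }u\in\fa .
\end{equation}
Since the highest root belongs to $\Lambda$, the maximum of $\ip\mu u$ over $\Delta$ is attained in $\Lambda$. Let
\begin{equation}\label{eq:Q}
Q=\{u\in\fa\,:\,\ip\lambda u\le\pi\mbox{ for all }\lambda\in\Lambda\}.
\end{equation}
Simple connectivity enters through Crittenden's theorem~\cite{crittenden}\,: \textit{for $u\in\fa$, one has $d(x,\Exp\,u)=\|u\|$ if and only if $u\in Q$, and then $\Exp\,u\in\Cut(x)$ if and only if $u\in\partial Q$.} Also, $\Exp(u+2\pi\lambda)=\Exp\,u$ for $u\in\fa$ and $\lambda\in\Lambda$.

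For $z\notin\Cut(x)$, let $V=V(z)$ be the shortest vector with $\Exp\,V=z$. Let $D$ be the non-negative square root of $-(\mathrm{ad}\,V)^2$ on $\fp$. Its spectrum lies in $[0,\pi)$, and $\|DX\|=\|[V,X]\|$. At $x$, the function $f_z=\frac12d^2(\cdot,z)$ has gradient $-V$ and Hessian $I-B$, where (see~\cite{sm1}, proof of Corollary~1)
\[
B=B(z)=b(D)\quad;\quad b(t)=1-t\cot t=\sum_{j\ge1}\frac{2t^2}{j^2\pi^2-t^2}.
\]
The function $b$ is even, non-negative and convex on $(-\pi,\pi)$. For $0<t<\pi$,
\begin{equation}\label{eq:b}
b(\pi-t)<\pi/t\quad;\quad t^3\le\pi^2\,b(t)\sin t .
\end{equation}
The first inequality follows from $\cot t<1/t$. The second holds because
$t^{-3}b(t)\sin t=\int_0^1s^2\,\frac{\sin ts}{ts}\,ds$ decreases to $\pi^{-2}$ as $t$ increases to $\pi$.

Given $x^*$, choose $\fa$ so that $x^*=\Exp\,a$ with $a\in Q$. Integration with respect to $P(dz)$ is denoted $\E$, and
\[
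r=r(z)=d(x^*,z)\quad;\quad W=\E\,r\quad;\quad\|a\|=d(x,x^*).
\]
By the triangle inequality, $\big|\,\|V\|-\|a\|\,\big|\le r$.

\subsection{Conditions satisfied at a local minimum}
For barycentres, the first assertion of the following lemma goes back to Le and Barden~\cite{lebarden}, and was proved on general manifolds by Lytchak and Huckemann~\cite{lh}. A short proof is included, since the second-order condition is also needed.

\begin{lemma}\label{lem:opt}
If $x$ is a local minimum of $\cE$, then $P(\Cut(x))=0$, $\E\,V=0$ and $\E\,B\le I$.
\end{lemma}
\textbf{Proof\,:} for a unit vector $X\in\fp$ and $s>0$, put
\[
q_s(z)=1-s^{-2}\left[f_z(\Exp(sX))+f_z(\Exp(-sX))-2f_z(x)\right].
\]
Let $V,V'$ be any shortest vectors mapped to $z$. The Lipschitz property gives $f_z(\Exp(sX))\le\frac12\|V-sX\|^2$ and $f_z(\Exp(-sX))\le\frac12\|V'+sX\|^2$. Thus,
\[
q_s(z)\ge\ip{V-V'}{X}/s .
\]
Taking $V=V'$ shows $q_s\ge0$. Local minimality gives $\E\,q_s\le1$ for small $s$, so $\E\liminf_{s\to0}q_s\le1$ by Fatou's lemma.

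If $z\in\Cut(x)$, one can take $V\ne V'$. Indeed, if $\ip\lambda u=\pi$, then $u$ and $u-2\pi\lambda$ have the same length and the same image. Therefore, $q_s(z)\to\infty$ for at least one $X$ in a fixed orthonormal basis. This proves $P(\Cut(x))=0$. For all other $z$, $q_s(z)\to\ip{BX}{X}$, so $\E\,B\le I$. Finally, the $f_z$ are uniformly Lipschitz, and $\E\,V=0$ follows by dominated convergence.\done

\begin{lemma}\label{lem:first}
Let $x$ be a local minimum of $\cE$. If $u\in\fa$ satisfies $\|u\|\le\|a\|$ and $a+u\in Q$, then $\ip au\le3\|a\|\,W$.
\end{lemma}
\textbf{Proof\,:} assume $\ip au\ge0$, so that $\|a\|\le\|a+u\|\le2\|a\|$. Since $\E\,V=0$, it is enough to show $\ip{a-V}{u}\le3\|a\|\,r$. If $r>\|a\|$, this follows from $\|a-V\|\le2\|a\|+r$. Otherwise, note that
\[
\|a+u\|=d(\Exp(-u),x^*)\le\|V+u\|+r .
\]
Squaring $\|V+u\|\ge\|a+u\|-r\ge0$ and $\|V\|\le\|a\|+r$ gives
\begin{align*}
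2\ip{a-V}{u}&=\left(\|a+u\|^2-\|V+u\|^2\right)+\left(\|V\|^2-\|a\|^2\right)\\
&\le2r\left(\|a+u\|+\|a\|\right)\le6\|a\|\,r
\end{align*}
as required.\done

\subsection{A commutator inequality}
The next lemma is the means of using the condition $\E\,B\le I$. It involves neither the dimension nor the rank.

\begin{lemma}\label{lem:comm}
Let $X_1,\dots,X_p$ be orthonormal and mutually commuting, with $X_j\in\fp_{\mu_j}$ and $\mu_j\in\Delta\cup\{0\}$. For $z\notin\Cut(x)$,
\[
\Big(\sum_j\|[V,X_j]\|^2\Big)^{3/2}\le\pi^2\Big(\sum_j\ip{BX_j}{X_j}\Big)\Big(r+\Big(\sum_j\sin^2\ip{\mu_j}{a}\Big)^{1/2}\Big).
\]
\end{lemma}
\textbf{Proof\,:} by (\ref{eq:b}), $t^2\le\pi^{4/3}\,b(t)^{2/3}(\sin^2t)^{1/3}$. Expand the $X_j$ in an eigenbasis of $D$, and apply H\"older's inequality. This gives
\begin{equation}\label{eq:holder}
\Big(\sum_j\|DX_j\|^2\Big)^{3/2}\le\pi^2\Big(\sum_j\ip{BX_j}{X_j}\Big)\Big(\sum_j\|\sin(D)X_j\|^2\Big)^{1/2}.
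\end{equation}
Let $\Pi$ be the orthogonal projector of $\mathfrak g$ onto $\fk$. The number $\|\Pi\,\Ad(g^{-1})X_j\|$ is the same for all $g\in G$ with $g\cdot x=z$. For $g=\exp V$, it equals $\|\sin(D)X_j\|$. Another choice is $g=\exp(a)\exp(w)$, where $w\in\fp$ and $\|w\|=r$. By (\ref{eq:sl2}), $\Ad(\exp(-a))X_j$ is the sum of $\cos\ip{\mu_j}{a}\,X_j$ and a vector of norm $|\sin\ip{\mu_j}{a}|$. Moreover, $\|\Pi\,\Ad(\exp(-w))X_j\|\le\|[w,X_j]\|$, because $|\sin t|\le|t|$. Therefore,
\[
\|\sin(D)X_j\|\le\|[w,X_j]\|+|\sin\ip{\mu_j}{a}| .
\]
Finally, $\sum_j\|[w,X_j]\|^2\le\|w\|^2$. To see this, conjugate all the $X_j$ into $\fa$. The operator $-\sum_j(\mathrm{ad}\,X_j)^2$ then acts on $\fp_\mu$ as the scalar $\sum_j\ip\mu{X_j}^2\le1$. The lemma follows from (\ref{eq:holder}) and Minkowski's inequality.\done

\subsection{The distance beyond the cut locus}
Lemma~\ref{lem:comm} requires commuting vectors. They will come from the following formula.

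\begin{lemma}\label{lem:lattice}
If $y\in\frac32Q$, there exist mutually orthogonal $\lambda_1,\dots,\lambda_p\in\Lambda$, where $p\ge0$, such that $\ip{\lambda_j}{y}\ge\pi$ and
\[
d^2(x,\Exp\,y)=\|y\|^2-4\pi\sum_j\left(\ip{\lambda_j}{y}-\pi\right).
\]
\end{lemma}
\textbf{Proof\,:} let $\Gamma$ be the lattice generated by $2\pi\Lambda$, and $\gamma$ a point of $\Gamma$ nearest to $y$. Comparison with the points $\gamma+2\pi\lambda$ shows $y-\gamma\in Q$, so $d(x,\Exp\,y)=\|y-\gamma\|$. For $\lambda\in\Lambda$, the number $\ip\lambda\gamma$ belongs to $\pi\mathbb Z$ and is at most $5\pi/2$. Thus, $\gamma\in2Q$.

Every $\gamma\in\Gamma\cap2Q$ is of the form $2\pi\sum_j\lambda_j$, with mutually orthogonal $\lambda_j\in\Lambda$. This is proved by induction on $\|\gamma\|$. If $\gamma\ne0$, then $\gamma\notin Q$, because $\Exp\,\gamma=x$. So, $\ip\lambda\gamma=2\pi$ for some $\lambda\in\Lambda$. The vector $\gamma'=\gamma-2\pi\lambda$ is shorter than $\gamma$. The two vectors $\gamma'\pm2\pi\lambda$ are $\gamma$ and its reflection in $\lambda^\perp$. They lie in $2Q$, and so does their midpoint $\gamma'$. By induction, $\gamma'=2\pi\sum_j\lambda_j$. Then, $\ip{\lambda_j}{\gamma'}=2\pi$ and $\ip{\lambda_j}{\gamma'\pm2\pi\lambda}\le2\pi$, which forces $\lambda_j\perp\lambda$.

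The formula now follows by expanding $\|y-\gamma\|^2$. The inequality $\ip{\lambda_j}{y}\ge\pi$ is the same as $\ip{-\lambda_j}{y-\gamma}\le\pi$.\done

\section{Proof of Proposition \ref{prop:main}}
\textbf{Proof of \textit{(i)}\,:} this extends the circle example of~\cite{groisser}. Shortest closed geodesics play a similar role in Markdahl's work on synchronisation~\cite{markdahl}.

Let $c$ be a shortest non-contractible closed curve, with unit speed and length $2l$. For $0<\epsilon<l/2$, put $x=c(0)$, $x^*=c(l)$ and $z_\pm=c(\pm(l-\epsilon))$. Let $P$ give mass $\frac12$ to each of $z_\pm$.

Suppose $d(x,y)<\epsilon$, and join $y$ to $x$ and to $z_\pm$ by minimising geodesics. With the arcs of $c$ from $x$ to $z_\pm$, these form two triangles of length less than $2l$, which must be contractible. So, the loop from $y$ to $z_+$, along $c$ through $x^*$ to $z_-$, and back to $y$, is freely homotopic to $c$. It follows that
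\[
d(y,z_+)+d(y,z_-)\ge2(l-\epsilon).
\]
Hence, $\cE(y)\ge\frac12(l-\epsilon)^2\ge\cE(x)$, and $x$ is a local minimum. Taking $y=x$ gives $d(x,z_\pm)=l-\epsilon$, so $d(x,x^*)\ge l-2\epsilon$. Since $W(P,\delta_{x^*})\le\epsilon$, it remains to let $\epsilon\to0$.\done

\step{Proof of \textit{(ii)}} on a product, $\cE$ is the sum of the variance functions of the marginals of $P$. A point is a local minimum exactly when each of its components is one. By Minkowski's inequality, $\sum_i(\E\,d(x_i^*,z_i))^2\le(\E\,d(x^*,z))^2$. Thus, $L$ of a product is at most the maximum of $L$ over its factors. Taking Dirac distributions in all factors but one gives equality. It is therefore enough to consider the setting of Section~\ref{sec:proofs}.

The lower bound is trivial if $h\le30$. Otherwise, $M$ is of type $A$, $B$ or $D$, and Proposition~\ref{prop:sharp}, proved independently below, gives $L\ge\ell/2\ge h/4$.

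For the upper bound, let $x$ be a local minimum, assume $a\neq 0$, and put
\[
S=\{\lambda\in\Lambda\,:\,\ip\lambda a>\pi/2\}.
\]
\textbf{Main estimate\,:} if $S\subset R\subset\Lambda$, and $a$ belongs to the span of $R$, then
\begin{equation}\label{eq:est}
\|a\|\le\max\left\{66\,,\,10^5\,|R|/\|a\|^2\right\}W .
\end{equation}
Before proving this estimate, it is shown how it implies the upper bound. If $S$ is empty, then $2a\in Q$, and Lemma~\ref{lem:first} with $u=a$ gives $\|a\|\le3W$. So, assume $S$ is not empty. In particular, $\|a\|>\pi/2$.

Suppose $M$ is not of type $C$ or $BC$. The table in Section~\ref{sec:conc} shows $\ell\le h$, so $\ell\le4h\|a\|^2/\pi^2$. Since $S$ and $-S$ are disjoint, (\ref{eq:frame}) gives $|S|\le2h\|a\|^2/\pi^2$. Let $R$ be the union of $S$ with a basis of $\fa$ contained in $\Lambda$. Then, $|R|\le h\|a\|^2$, and (\ref{eq:est}) gives $\|a\|\le10^5\,h\,W$.

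Suppose $M$ is of type $C$ or $BC$. Then, $\Lambda$ consists of an orthonormal basis and its negative, and $Q$ is a cube. Write $a=a_1+a_2$, where $a_1$ is the orthogonal projection of $a$ onto the span of $S$. The coordinates of $a_2$ lie in $[-\pi/2,\pi/2]$, so $a+a_2\in Q$, and Lemma~\ref{lem:first} gives $\|a_2\|^2\le3\|a\|W$. Now, apply (\ref{eq:est}) with $\Exp\,a_1$ in place of $x^*$. The set $S$ is unchanged, $W$ increases by at most $\|a_2\|$, and one may take $R=S$. Since $|S|\le4\|a_1\|^2/\pi^2\le\|a_1\|^2/2$, this gives $\|a_1\|\le50000\,(W+\|a_2\|)$. Therefore,
\[
\|a\|\le50001\left(W+\sqrt{3\|a\|W}\right).
\]
Either $\|a\|\le W$, or this implies $\|a\|\le50001^2(1+\sqrt3)^2\,W$. In both cases, $\|a\|\le10^{10}\,h\,W$, since $h=2$.\done

\step{Proof of main estimate} let $\fb$ be the span of $R$, with orthonormal basis $(Z_i)$. For each $\lambda\in S$, fix a unit vector $X_\lambda\in\fp_\lambda$. These choices do not depend on $z$. Put
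\[
\beta_0=\sum_i\ip{BZ_i}{Z_i}\quad;\quad\beta_1=\sum_{\lambda\in S}\ip{BX_\lambda}{X_\lambda}.
\]
By Lemma~\ref{lem:opt}, $\E\,\beta_0\le|R|$ and $\E\,\beta_1\le|R|$. It will be shown that, for every $z\notin\Cut(x)$ and $0<t\le\frac12$,
\begin{equation}\label{eq:pointwise}
\|a\|-\frac{\ip aV}{\|a\|}\;\le\;\frac{11\,r}{t}+4\pi\sqrt{2t}\left(\sqrt{\beta_0}+\sqrt{\beta_1}\right).
\end{equation}
Integrating, and using $\E\,V=0$, gives $\|a\|\le11\,W/t+8\pi\sqrt{2t|R|}$. For the choice
\[
t=\min\left\{1/2\,,\,\|a\|^2/(288\,\pi^2|R|)\right\}
\]
the last term is at most $\frac23\|a\|$. Then, $\|a\|\le33\,W/t$, which implies (\ref{eq:est}).

If $r>\|a\|$, the left-hand side of (\ref{eq:pointwise}) is at most $2\|a\|+r\le3r$, and there is nothing to prove. Fix $z$ with $r\le\|a\|$. Let $v$ be the orthogonal projection of $V$ onto the centraliser of $\fb$ in $\fp$. The idea is to compute the distance from $\Exp(tv)$ to $x^*$, and to compare it with the length of a path through $z$.

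\step{First step} \textit{$V$ is close to $v$.} The operator $-\sum_i(\mathrm{ad}\,Z_i)^2$ acts on $\fp_\mu$ as the squared norm of the projection of $\mu$ onto $\fb$. If this projection is not zero, then $|\ip\mu\lambda|\ge\frac12$ for some $\lambda\in R$, so its norm is at least $\frac12$. Therefore, $\|V-v\|^2\le4\sum_i\|[V,Z_i]\|^2$. Lemma~\ref{lem:comm}, with all $\mu_j=0$, now gives $\|V-v\|^3\le8\pi^2\beta_0\,r$. By considering whether or not $r\le t\|V-v\|$, it follows that
\begin{equation}\label{eq:step1}
\|V-v\|\le r/t+2\pi\sqrt{2t\beta_0}.
\end{equation}

\step{Second step} \textit{the distance from $\Exp(tv)$ to $x^*$.} Let $K_\fb\subset K$ be the subgroup which fixes $\fb$ pointwise. There is $k\in K_\fb$ such that $v'=\Ad(k)v\in\fa$. Indeed, take a regular $u\in\fa$, and let $k$ maximise $\ip{\Ad(k)v}{u}$ over $K_\fb$. Then, $[v',u]$ both belongs to the Lie algebra of $K_\fb$ and is orthogonal to it. Hence, $[v',u]=0$ and $v'\in\fa$.

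Since $a\in\fb$, the isometry $k$ fixes $x^*$. Also, $v'$ and $V$ have the same projection onto $\fb$. For any root $\mu$, the vector $\Ad(k^{-1})\mu$ commutes with $\fb$, so
\[
|\ip\mu{v'}|=|\ip{\Ad(k^{-1})\mu}{V}|=|\ip{\mu}{\Ad(k)V}|<\pi
\]
by (\ref{eq:rootbound}). Thus, Lemma~\ref{lem:lattice} applies to $y=a-tv'$, and yields roots $\lambda_1,\dots,\lambda_p$. They satisfy $\ip{\lambda_j}{a}\ge\pi+t\ip{\lambda_j}{v'}>\pi/2$. It follows that $\lambda_j\in S\subset\fb$, and that $p\le4\|a\|^2/\pi^2$, by orthonormality. Moreover,
\[
\ip{\lambda_j}{a}\le\pi\le\ip{\lambda_j}{y}=\ip{\lambda_j}{a}-t\ip{\lambda_j}{V}
\]
and therefore
\begin{equation}\label{eq:near}
0\le\pi-\ip{\lambda_j}{a}\le t\,|\ip{\lambda_j}{V}|\quad;\quad0\le\ip{\lambda_j}{y}-\pi\le t\,|\ip{\lambda_j}{V}| .
\end{equation}
Put $\rho=(\sum_j\ip{\lambda_j}{V}^2)^{1/2}$. Since $d(\Exp(tv),x^*)=d(\Exp(tv'),x^*)=d(x,\Exp\,y)$, Lemma~\ref{lem:lattice}, (\ref{eq:near}) and the Cauchy--Schwarz inequality give
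\begin{equation}\label{eq:step2}
d^2(\Exp(tv),x^*)\ge\|a\|^2-2t\ip aV+t^2\|v\|^2-8t\,\|a\|\,\rho .
\end{equation}

\step{Third step} \textit{$\rho$ is small.} The $X_{\lambda_j}$ are orthonormal and mutually commuting. By (\ref{eq:rootbound}), $\rho^2\le\sum_j\|[V,X_{\lambda_j}]\|^2$. By (\ref{eq:near}), $\sum_j\sin^2\ip{\lambda_j}{a}\le t^2\rho^2$. Although the $\lambda_j$ depend on $z$, they belong to $S$, and $B\ge0$. So, Lemma~\ref{lem:comm} gives $\rho^3\le\pi^2\beta_1(r+t\rho)$. By considering whether or not $r\le t\rho$,
\begin{equation}\label{eq:step3}
\rho\le r/t+\pi\sqrt{2t\beta_1}.
\end{equation}

\step{Fourth step} \textit{comparison.} The Lipschitz property of $\Exp$ implies that $d(\Exp(tv),x^*)\le\|V-tv\|+r$. Here, $\|V-tv\|^2=\|V\|^2-(2t-t^2)\|v\|^2\le\|V\|^2$. Using $\|V\|\le\|a\|+r$ and $r\le\|a\|$,
\begin{align*}
d^2(\Exp(tv),x^*)&\le(\|V\|+r)^2-(2t-t^2)\|v\|^2\\
&\le\|a\|^2+8\|a\|\,r-(2t-t^2)\|v\|^2 .
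\end{align*}
Together with (\ref{eq:step2}), this gives $\|v\|^2-\ip aV\le4\|a\|\,(\rho+r/t)$. On the other hand,
\[
\|v\|^2\ge2\|a\|\|v\|-\|a\|^2\ge\|a\|^2-2\|a\|\left(r+\|V-v\|\right).
\]
Combining these two inequalities, and using $2\le1/t$,
\[
\|a\|-\frac{\ip aV}{\|a\|}\le2\|V-v\|+4\rho+\frac{5r}{t}.
\]
Substituting (\ref{eq:step1}) and (\ref{eq:step3}) yields (\ref{eq:pointwise}).\done

\step{Proof of \textit{(iii)}} regard the points of $M$ as Hermitian projectors. Let $x$ be a local minimum, and $J=2x-I$. Identify $T_xM$ with the Hermitian matrices which anticommute with $J$, in such a way that $\Exp\,V=e^{iV/2}x\,e^{-iV/2}$. The normalisation $\kappa=1$ corresponds to the norm $\|X\|^2=\frac12\tr(X^\dagger X)$. For $z\notin\Cut(x)$, the eigenvalues $t_p$ of $V$ lie in $(-\pi,\pi)$. In an eigenbasis of $V$,
\begin{equation}\label{eq:grB}
\ip{BX}{X}=\frac12\sum_{p,q}b\Big(\frac{t_p-t_q}{2}\Big)|X_{pq}|^2 .
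\end{equation}
The mapping $z\mapsto(2z-I)J=e^{iV}$ preserves lengths of curves. Hence,
\begin{equation}\label{eq:chord}
\|e^{iV}-e^{ia}\|\le r .
\end{equation}
By the singular value decomposition, $a=\sum_j\alpha_j(e_jg_j^\dagger+g_je_j^\dagger)$, with orthonormal $e_j\in\mathrm{im}\,x$ and $g_j\in\ker x$. Here, $\alpha_j\in[0,\pi]$ and $\|a\|^2=\sum_j\alpha_j^2$. Put $u_j=(e_j+g_j)/\sqrt2$. Then, $u_j$ and $Ju_j$ are orthonormal eigenvectors of $a$, with eigenvalues $\pm\alpha_j$. For a unit vector $u$, let $\omega_u$ be the spectral measure of $V$ at $u$. Define
\[
\tau_j=\int|t|\,\omega_{u_j}(dt)\quad;\quad r_j=\Big(\int|e^{it}-e^{i\alpha_j}|^2\,\omega_{u_j}(dt)\Big)^{1/2}.
\]
The measure $\omega_{Ju}$ is the image of $\omega_u$ under $t\mapsto-t$. So, $e^{iV}-e^{ia}$ maps both $u_j$ and $Ju_j$ to vectors of length $r_j$, and (\ref{eq:chord}) gives $\sum_jr_j^2\le r^2$.

For the same reason, $\omega_{e_j}$ and $\omega_{g_j}$ are symmetric. Since $(V^2)^{1/2}$ commutes with $J$, the average of their first absolute moments is $\tau_j$. Apply (\ref{eq:grB}) to the unit vectors $X=e_jg_j^\dagger+g_je_j^\dagger$ and $X'=i(e_jg_j^\dagger-g_je_j^\dagger)$. By symmetry, and then by Jensen's inequality,
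\begin{align*}
\ip{BX}{X}+\ip{BX'}{X'}&=2\iint b\Big(\frac{s-t}{2}\Big)\,\omega_{e_j}(ds)\,\omega_{g_j}(dt)\\
&\ge\iint b\Big(\frac{|s|+|t|}{2}\Big)\,\omega_{e_j}(ds)\,\omega_{g_j}(dt)\;\ge\;b(\tau_j).
\end{align*}
Lemma~\ref{lem:opt} now gives $b(\E\,\tau_j)\le2$. As $b(2.03)>2$, it follows that $\pi-\E\,\tau_j>1.11$.

For $\alpha\in[0,\pi]$ and $|t|\le\pi$, the arc distance from $e^{it}$ to $e^{i\alpha}$ is at least
\begin{equation}\label{eq:arc}
\frac\alpha\pi\,(\pi-|t|)-\frac{\pi-\alpha}{\pi}\,t .
\end{equation}
Indeed, for $t\ge0$, this expression equals $\alpha-t$. For $t=-s<0$, it equals
\[
\alpha+s-2\alpha s/\pi=2\pi-\alpha-s-2(\pi-\alpha)(\pi-s)/\pi
\]
which is at most $\min\{\alpha+s,2\pi-\alpha-s\}$. The arc distance is also at most $\frac\pi2|e^{it}-e^{i\alpha}|$. Take $\alpha=\alpha_j$, and integrate with respect to $\omega_{u_j}$ and then $P$. The second term in (\ref{eq:arc}) disappears, because $\E\,V=0$. What remains is $1.11\,\alpha_j/\pi\le\frac\pi2\,\E\,r_j$. By Minkowski's inequality, $\|a\|\le(\pi^2/2.22)\,W$, and $\pi^2/2.22<4.5$.\done

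\section{Proof of Corollary \ref{cor}}
For \textit{(i)}, let $x^*$ be a global minimum of $\cE$. Then, $W(P,\delta_{x^*})\le\sqrt{2\cE(x^*)}$, so
\[
\sqrt{2\cE(x)}\le d(x,x^*)+\sqrt{2\cE(x^*)}\le(1+L)\sqrt{2\cE(x^*)}.
\]
For \textit{(ii)}, all local minima lie in the convex ball $B(x^*,\delta)$, by (\ref{eq:L}). Strict convexity allows at most one, and compactness of $M$ provides one.

For \textit{(iii)}, let $x^*$ be the centre of the ball and $\delta=L\,\rcx/(1+L)$. Then, $W(P,\delta_{x^*})<\delta/L$. Each point of $B(x^*,\delta)$ is at distance less than $\rcx$ from each $z$ in the support of $P$, so the Hessian of $f_z$ is positive-definite there. Thus, \textit{(ii)} applies.\done

\section{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}
Keep the notation of Section~\ref{sec:proofs}, so that $\rcx=\pi/2$. There exists $a\in\fa$ with
\begin{equation}\label{eq:a}
\ip\mu a\in\{0,\pm\pi\}\mbox{ for all }\mu\in\Delta\quad;\quad\pi\le\|a\|\le\sqrt2\,\pi\quad;\quad\nu\le2n/\ell
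\end{equation}
where $\nu$ is the sum of the multiplicities $m_\mu=\dim\fp_\mu$ over the roots with $\ip\mu a=\pi$.

In type $A$, the roots are $(e_i-e_j)/\sqrt2\in\mathbb R^{\ell+1}$, with a common multiplicity $m$. Let $a$ be the projection of $\sqrt2\,\pi e_1$ onto their span. Then, $\nu=m\ell$ and $n=\ell+m\ell(\ell+1)/2$. In types $B$ and $D$, the roots are $(\pm e_i\pm e_j)/\sqrt2\in\mathbb R^\ell$, with multiplicity $m$, and $\pm e_i/\sqrt2$, with multiplicity $m'\ge0$. Let $a=\sqrt2\,\pi e_1$. Then, $\nu=2(\ell-1)m+m'$ and $n=\ell+\ell(\ell-1)m+\ell m'$. In each case, (\ref{eq:a}) holds.

Put $x^*=\Exp\,a$. Since $a\in Q$, one has $d(x,x^*)=\|a\|\ge2\rcx$. By (\ref{eq:sl2}) and (\ref{eq:a}), $\Ad(\exp a)$ preserves $\fp$, and hence $\fk$. So, $K$ is also the isotropy group of $x^*$.

Let $s=2/\ell$, and let $P$ be the invariant distribution on the $K$-orbit of $\Exp((1-s)a)$. This is a higher-rank analogue of the uniform distribution on a parallel of a sphere, whose Hessian was studied by Eltzner~\cite{eltzner}. The points of the orbit are at distance $(1-s)\|a\|$ from $x$, and at distance $s\|a\|<6\rcx/\ell$ from $x^*$. This gives the two stated identities.

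The orbit is compact and disjoint from $\Cut(x)$, so $\cE$ is smooth near $x$. As $K$ acts irreducibly on $\fp$, the gradient at $x$ is zero, and the Hessian is a multiple of the identity. By (\ref{eq:b}) and (\ref{eq:a}), its trace is
\[
n-\nu\,b(\pi-\pi s)>n-\nu/s\ge0 .
\]
Therefore, $x$ is a strict local minimum.\done

\section{Proof of Proposition \ref{prop:gibbs}}
Let $x$, $x^*$ and $a$ be as in Section~\ref{sec:sharp}. The assumption on $\delta$ implies $\ell>30$. Two facts about distributions with a smooth density will be used. First, $\cE$ is smooth, since it is a convolution on $G$. Second, by Corollary~1 of~\cite{sm1}, $B$ is integrable with respect to volume, and $\nabla^2\cE(x)=I-\E\,B$. That corollary is stated for Gibbs densities, and extends to all smooth densities by linearity.

\step{First step} \textit{replacing the orbit by a cone.} Let $\sigma=5/\ell$. For small $\epsilon>0$, let $\Omega$ be the set of points
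\[
z=k\cdot\Exp(a-sa')\quad\mbox{with }k\in K,\;\;0\le s\le\sigma
\]
where $a'\in\fa$, $\|a'\|=\|a\|$ and $\|a'-a\|\le\epsilon$. This is a compact $K$-invariant set of positive volume. It is a union of geodesic segments issuing from $x^*$, of common length $\sigma\|a\|<15\rcx/\ell$. For $s>0$, the vector $a-sa'$ is interior to $Q$, and (\ref{eq:b}) gives
\[
\tr\,B(z)\le\frac{\pi\,\nu}{(\pi-\epsilon)\,s}+n\,b(\epsilon).
\]
Along each segment, the volume density in polar coordinates about $x^*$ is proportional to
\[
s^{\ell-1}\prod_{\mu>0}\left(\frac{\sin(s\ip\mu{a'})}{\ip\mu{a'}}\right)^{m_\mu}.
\]
This is $s$ times an increasing function of $s\in[0,\sigma]$, so the mean of $1/s$ is at most $2/\sigma$. By (\ref{eq:a}), the mean of $\tr\,B$ over $\Omega$ is at most $n\left[\frac45\,\pi/(\pi-\epsilon)+b(\epsilon)\right]$. Fix $\epsilon$ so that this is less than $n$.

\step{Second step} \textit{smoothing.} On the unit sphere of $T_{x^*}M$, choose smooth, positive, $K$-invariant functions $\theta_j\le\sigma\|a\|$, which tend to $\sigma\|a\|$ on the directions of $\Omega$, and to $0$ elsewhere. For $j\ge2$, choose a smooth non-increasing function $\chi_j$, equal to $1$ on $[0,1-1/j]$ and to $0$ on $[1,\infty)$. In polar coordinates $(r,\xi)$ about $x^*$, the functions $\chi_j(r/\theta_j(\xi))$ are smooth, and converge boundedly, almost everywhere, to the indicator of $\Omega$.

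Take $j$ large and normalise. This gives a smooth $K$-invariant density $p_1$, with compact support in $B(x^*,15\rcx/\ell)$, for which $\E\,\tr\,B<n$. It is constant near $x^*$, and non-increasing along the radii of $B(x^*,\delta)$.

Let $\cE_1$ be its variance function. As in Section~\ref{sec:sharp}, $K$-invariance shows that $x$ and $x^*$ are stationary points of $\cE_1$, and that $\nabla^2\cE_1(x)$ is positive-definite. On $B(x^*,\delta)$, one has $\nabla^2\cE_1\ge2\delta\cot(2\delta)>0$. By~\cite{karcher,afsari}, the global minimum of $\cE_1$ is unique and lies in this ball. It is therefore $x^*$.

\step{Third step} \textit{the function $U$.} Let $F$ be the variance function of a smooth radial density, supported in a ball about $x^*$ of radius less than both $\delta$ and $\rcx/(1+L)$. Then, $F$ is smooth, invariant by all isometries which fix $x^*$, and strongly convex on $B(x^*,\delta)$. By Corollary~\ref{cor}\textit{(iii)}, its only local minimum is $x^*$. For $\eta>0$, put
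\[
p=p_1+\eta\,(1+\max F-F)\quad;\quad U=-T\log p .
\]
The function $p$ is smooth and positive, and $P_T$ has density proportional to $p$. It decreases strictly along the radii of $B(x^*,\delta)$. Near $x^*$, and near each point outside this ball, it differs from $-\eta F$ by a constant. Thus, its only local maximum is $x^*$, which is non-degenerate. This proves \textit{(i)}.

As $\eta\to0$, the function $\cE_T$ converges to $\cE_1$ in $C^2$, while $x$ and $x^*$ remain stationary, by $K$-invariance. Also, $W(P_T,\delta_{x^*})$ converges to its value for $p_1$. So, \textit{(ii)} and \textit{(iii)} hold for small $\eta$.

Finally, in types $B$ and $D$, $2a=2\pi(\lambda_++\lambda_-)$ with $\lambda_\pm=(e_1\pm e_2)/\sqrt2\in\Lambda$. The isometry $\exp(2a)$ therefore fixes $x$. By (\ref{eq:sl2}) and (\ref{eq:a}), its derivative at $x$ is the identity, so it is the identity of $M$. But $\exp(2a)=s_{x^*}\circ s_x$, where $s_{x^*}$ and $s_x$ are the geodesic symmetries about $x^*$ and $x$. Hence, $s_{x^*}=s_x$ fixes both points. Replacing $p_1$ by $\frac12(p_1+p_1\circ s_{x^*})$ preserves all the properties obtained in the second step, and makes $U$ invariant by $s_{x^*}$.\done

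\end{document}
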